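\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\hB}{\widehat{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Relaxation in the Distributed Kaczmarz Algorithm]{The Range of Relaxation in the Kaczmarz Algorithm for Tree Based Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F10; Secondary 15A06, 68W15}
\keywords{Kaczmarz method, over-relaxation, Hadamard product, Chebyshev polynomials}

\begin{abstract}
The distributed Kaczmarz algorithm of Hegde, Keinert and Weber solves a linear system whose equations are stored at the nodes of a tree. They proved convergence for relaxation parameters in $(0,2)$, observed it on a longer interval $(0,\Omega)$, and conjectured that $\Omega\le4$. We allow one parameter per node and give conditions that, off one algebraic hypersurface, are necessary and sufficient for convergence on every system. For a given system, we characterize the parameters that make the iteration a contraction. We disprove the conjecture and show that the supremum of $\Omega$ over trees with $h$ levels lies between $16h^2/\pi^2$ and $4h^2$. For random $m\times2m$ systems on a binary tree, the larger range reduces the number of iterations from order $m$ to order $\sqrt{m\log m}$.
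\end{abstract}
\maketitle

\section{Introduction}

In 1937, Kaczmarz \cite{K} proposed to solve $Ax=b$ by visiting its $m$ equations one at a time. Write them as $a_i^*x=b_i$ with $a_i\in\mathbb C^d$, scaled so that $\|a_i\|=1$. At equation $i$, the current estimate $x$ is replaced by
\begin{equation}\label{Eq:update}
x+\omega(b_i-a_i^*x)a_i,
\end{equation}
where $\omega>0$ is a relaxation parameter. When the equations are visited cyclically, the range of convergence is $0<\omega<2$; see \cite{N}.

Hegde, Keinert and Weber \cite{HKW} placed the equations at the nodes of a rooted tree. Estimates are updated on the way from the root to the leaves and averaged on the way back. Their main results \cite[Theorems 2, 4 and 14]{HKW} show that this algorithm converges for every system when $0<\omega<2$. The limit is the solution of minimal norm if there is a solution, and otherwise it tends to a weighted least-squares solution as $\omega\to0$. In experiments they found convergence on an interval $(0,\Omega)$ that depends on the equations, and they conjectured that $\Omega\le4$ \cite[Example 1]{HKW}.

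We determine how far the hypothesis $0<\omega<2$ can be weakened. With one parameter per node, Theorem \ref{Th:all} describes the parameters that work for every system, and Theorem \ref{Th:contraction} describes those that give a contraction for a given system. With a common parameter, Theorem \ref{Th:beyond} proves convergence beyond $2$, and Theorem \ref{Th:Omega} shows that the correct bound on $\Omega$ is quadratic in the height of the tree. Theorem \ref{Th:random} measures the resulting gain in speed.

\subsection{Notation}

We write $\mathcal N(X)$, $\mathcal R(X)$ and $\rho(X)$ for the kernel, range and spectral radius of a matrix, and put $\re X=(X+X^*)/2$. The inequalities $X>0$ and $X\ge0$ mean positive definite and positive semidefinite. The entrywise (Hadamard) product is $X\circ Y$, and $\one$ is the vector of ones.

The tree has $m\ge2$ nodes, root $r$ and set of leaves $\mathcal L$. It has $h$ levels, meaning that the longest path from $r$ to a leaf has $h$ nodes. We write $u\preceq v$ if $v$ lies on the path from $r$ to $u$, and $u\prec v$ if also $u\ne v$. The children of $v$ form the set $\mathcal C(v)$. Edges carry weights $w(u,v)>0$ with $\sum_{u\in\mathcal C(v)}w(u,v)=1$ for $v\notin\mathcal L$. Let $w_v$ be the product of the weights between $r$ and $v$, so that
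\[
w_r=1,\qquad w_v=\sum_{\ell\in\mathcal L,\ \ell\preceq v}w_\ell .
\]
Put $\vec w=(w_v)$ and $W=\diag(w_v)$.

Node $v$ holds the row $a_v^*$ of $A$. The Gram matrix $G=AA^*$ is a \emph{correlation matrix}: it is positive semidefinite with unit diagonal. Every correlation matrix arises from some system. By the Schur product theorem, the Hadamard product of positive semidefinite matrices is positive semidefinite. Hence for $X\ge0$,
\begin{equation}\label{Eq:Schur}
X\circ G\ge\lambda_{\min}(X)I,\qquad X\circ G\ge\lambda_{\min}(G)\,(X\circ I).
\end{equation}

\subsection{The Distributed Kaczmarz Algorithm}

Each node $v$ has a parameter $\omega_v>0$. In the dispersion stage the root receives $x^{(n)}$. Each node, the root included, applies (\ref{Eq:update}) to its input, with its own equation and parameter, and sends the result $x_v^{(n)}$ to its children. The pooling stage returns
\[
x^{(n+1)}=\sum_{\ell\in\mathcal L}w_\ell\,x^{(n)}_\ell .
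\]
The linear part of this affine iteration is
\begin{equation}\label{Eq:B}
B=\sum_{\ell\in\mathcal L}w_\ell\,(I-\omega_\ell a_\ell a_\ell^*)\cdots(I-\omega_ra_ra_r^*),
\end{equation}
where each product runs along the path from $r$ to $\ell$. It is the identity on $\mathcal N(A)$ and preserves $\mathcal R(A^*)$. Let $\hB$ be its restriction to $\mathcal R(A^*)$.

We always take $x^{(0)}\in\mathcal R(A^*)$. If the system is consistent and $x^M$ is its solution of minimal norm, then
\[
x^{(n)}-x^M=\hB^n(x^{(0)}-x^M).
\]
Thus $x^{(n)}\to x^M$ from every starting point exactly when $\rho(\hB)<1$. In that case we say that the algorithm \emph{converges for} $A$. The iterates then converge linearly for inconsistent right-hand sides as well.

Our conditions involve two matrices that do not depend on the equations. Let $N_{uu}=1/\omega_u$, let $N_{uv}=1$ if $u\prec v$, and let $N_{uv}=0$ otherwise. Define
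\[
K=WN+N^TW-\vec w\vec w^{\,T}.
\]
Its entries are
\begin{equation}\label{Eq:entries}
K_{vv}=\frac{2w_v}{\omega_v}-w_v^2,\qquad K_{uv}=K_{vu}=w_u(1-w_v)\quad(u\prec v),
\end{equation}
and $K_{uv}=-w_uw_v$ for incomparable nodes. Equivalently,
\begin{equation}\label{Eq:cov}
K=\diag\bigl(w_v(2/\omega_v-1)\bigr)+\Sigma,
\end{equation}
where $\Sigma\ge0$ is the covariance matrix of the indicators of the events $\{\ell\preceq v\}$ when the leaf $\ell$ is drawn with probability $w_\ell$. In particular, $K>0$ whenever all $\omega_v\in(0,2)$.

\subsection{Related Work}

The closest work is that of Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber \cite{B}, who introduced node-dependent parameters for this algorithm. They extend the results of \cite{HKW} under the assumption that certain subnetworks act as strict contractions and that the other parameters lie in $(0,2)$. They make this assumption explicit for subnetworks consisting of leaves, and they demonstrate acceleration numerically. Their assumption implies $\|\hB\|<1$ \cite[Lemma 1.2 and Proposition 2.5]{B}, the property characterized in Theorem \ref{Th:contraction}. A randomized version of the algorithm is studied in \cite{KW}. Large steps for averages of single projections are studied in \cite{Ne}.

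The algorithm is a string-averaging method in the sense of \cite{CEH}. The recursion in Theorem \ref{Th:explicit} comes from the rules for averaging and composing averaged operators \cite{CY}, in the conical form of Bartz, Dao and Phan \cite[Propositions 2.4 and 2.5]{BDP}. Those rules already show that $B$ is an averaged operator under that condition. We identify the condition with $K>0$ and prove that it is sharp on every weighted tree.

For a path, Lemma \ref{L:energy} is the classical identity behind the Ostrowski--Reich theorem on Successive Over-Relaxation \cite{Va}. Its use for rates of the cyclic Kaczmarz method is developed in \cite{OZ,YD}. Lemma \ref{L:alternative} is a complex version of the criteria for diagonal stability in \cite{BBP,Kr}. The polynomials in Theorem \ref{Th:Omega} are the damped Chebyshev polynomials of stabilized Runge--Kutta methods \cite{HS}. The upper bound on $\Omega$ adapts the proof of the Bernstein--Walsh inequality to the spectral radius.

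\section{Analysis of the Relaxation Parameters for Tree Based Distributed Systems}

Subsections \ref{ssec:c} and \ref{ssec:ic} treat a fixed system, first consistent and then inconsistent. They obtain the conclusions of \cite{HKW}, with explicit bounds, under the hypothesis $K\circ G>0$. Subsection \ref{ssec:all} asks which parameters work for all systems at once. Subsection \ref{ssec:common} returns to a common parameter and settles the conjecture.

\subsection{Consistent Systems}\label{ssec:c}

If every node is listed before its children, then $N\circ G$ is lower triangular with diagonal $(1/\omega_v)$. It is therefore invertible.

\begin{lemma}\label{L:energy}
One iteration is given by
\[
x^{(n+1)}=x^{(n)}+A^*W(N\circ G)^{-1}(b-Ax^{(n)}).
\]
For any $x$, the vector $c=(N\circ G)^{-1}Ax$ satisfies
\begin{equation}\label{Eq:energy}
Bx=x-A^*Wc,\qquad \|x\|^2-\|Bx\|^2=c^*(K\circ G)c.
\end{equation}
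\end{lemma}

\begin{proof}
Let $s_ua_u$ be the increment added at node $u$. The input at $u$ is $x^{(n)}+\sum_{v\succ u}s_va_v$, so
\[
\frac{s_u}{\omega_u}+\sum_{v\succ u}G_{uv}s_v=b_u-a_u^*x^{(n)}.
\]
That is, $(N\circ G)s=b-Ax^{(n)}$. Pooling gives the increment at $u$ the total weight $w_u$, which proves the formulas for $x^{(n+1)}$ and $Bx$. It follows that
\[
\|x\|^2-\|Bx\|^2=2\re(c^*WAx)-c^*WGWc.
\]
Now substitute $WAx=((WN)\circ G)c$ and $WGW=(\vec w\vec w^{\,T})\circ G$.
\end{proof}

To state a rate, put $D=\diag(\sqrt{w_v\omega_v})$ and $F=WD^{-1}$, and define
\begin{equation}\label{Eq:LH}
\begin{aligned}
L&=D(N\circ G)F^{-1}-I,\\
H&=F^{-1}(K\circ G)F^{-1}=2I+L+L^*-DGD.
\end{aligned}
\end{equation}
Thus $L_{uv}=\sqrt{\omega_u\omega_vw_u/w_v}\,G_{uv}$ for $u\prec v$, and the other entries of $L$ vanish. Let $\kappa=\lambda_{\min}(H)$, and let $\mu$ be the least positive eigenvalue of $A^*D^2A$.

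\begin{theorem}\label{Th:contraction}
We have $\|\hB\|<1$ if and only if $K\circ G$ is positive definite on $(N\circ G)^{-1}\mathcal R(A)$. For linearly independent rows, this reads
\[
\|\hB\|<1\quad\Longleftrightarrow\quad K\circ G>0.
\]
For arbitrary rows, $K\circ G>0$ implies
\begin{equation}\label{Eq:rate}
\|\hB\|^2\le1-\frac{\kappa\mu}{\|I+L\|^2}<1,
\end{equation}
so that the iterates of a consistent system converge linearly to $x^M$.
\end{theorem}

\begin{proof}
The map $x\mapsto c$ is a bijection from $\mathcal R(A^*)$ onto $(N\circ G)^{-1}\mathcal R(A)$, and the latter space is $\mathbb C^m$ when the rows are independent. Both equivalences therefore follow from (\ref{Eq:energy}). For the rate, let $x\in\mathcal R(A^*)$ and $y=Fc$. Then $(I+L)y=DAx$, and
\[
\|x\|^2-\|Bx\|^2=y^*Hy\ge\frac{\kappa\|DAx\|^2}{\|I+L\|^2}\ge\frac{\kappa\mu\|x\|^2}{\|I+L\|^2}.\qedhere
\]
\end{proof}

\subsection{Inconsistent Equations}\label{ssec:ic}

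Let $x^{LS}$ be the minimizer in $\mathcal R(A^*)$ of
\[
\|D(b-Ax)\|^2=\sum_vw_v\omega_v|b_v-a_v^*x|^2.
\]
This functional appears in \cite[Remark 3.5]{B}. For a common parameter it is a multiple of the one in \cite{HKW}.

\begin{theorem}\label{Th:ic}
Suppose that $K\circ G>0$, and let $0<\tau\le1$. For every $b$, the algorithm with parameters $\tau\omega_v$ converges linearly to a point $x(\tau)$ that does not depend on $x^{(0)}$, and
\[
\|DA(x(\tau)-x^{LS})\|\le\frac{\tau\|L\|}{1-\tau+\tau\kappa/2}\,\|D(b-Ax^{LS})\|.
\]
In particular, $x(\tau)\to x^{LS}$ as $\tau\to0$.
\end{theorem}

\begin{proof}
Scaling the parameters replaces $D$, $L$ and $H$ by $\sqrt\tau D$, $\tau L$ and $H_\tau=2(1-\tau)I+\tau H>0$. The iteration becomes
\[
x\mapsto x+\tau A^*D(I+\tau L)^{-1}D(b-Ax).
\]
By Theorem \ref{Th:contraction} it is a strict contraction of $\mathcal R(A^*)$. Let $x(\tau)$ be its fixed point, and put
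\[
e=D(b-Ax^{LS}),\quad f=DA(x^{LS}-x(\tau)),\quad y=(I+\tau L)^{-1}(e+f).
\]
The normal equations give $A^*De=0$, and the fixed point equation gives $A^*Dy=0$. Hence $f$ is orthogonal to $e$ and $y$, and $DGDy=0$. Pairing $(I+\tau L)y=e+f$ with $y$, we get
\[
(1-\tau+\tau\kappa/2)\|y\|^2\le\tfrac12y^*H_\tau y=\re(y^*e)\le\|y\|\|e\|.
\]
Pairing it with $f$ gives $\|f\|^2=\tau f^*Ly$, so $\|f\|\le\tau\|L\|\|y\|$. These two estimates prove the bound. The last claim follows because $DA$ is injective on $\mathcal R(A^*)$.
\end{proof}

\subsection{Parameters Valid for Every System}\label{ssec:all}

We now fix the weighted tree and the parameters, and let $A$ range over all systems in all spaces $\mathbb C^d$. For $z\in\mathbb C$ put
\[
M(z)=N-z\one\vec w^{\,T}.
\]

\begin{theorem}\label{Th:all}
The algorithm converges for every system if the following conditions hold:
\begin{enumerate}
\item[(i)] $w_v\omega_v<2$ for every node $v$;
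\item[(ii)] $K$ is positive definite on the hyperplane $\vec w^{\perp}$;
\item[(iii)] for each $z$ with $\re z=1/2$ there is a complex diagonal matrix $Y$ such that $\re(YM(z))>0$.
\end{enumerate}
Conversely, if it converges for every system, then \textup{(i)} and \textup{(iii)} hold and $K$ is positive semidefinite on $\vec w^\perp$.
\end{theorem}

The three conditions are thus necessary and sufficient unless the form $K$ is degenerate on $\vec w^\perp$. Degeneracy occurs only on the zero set of a nonzero polynomial in the variables $1/\omega_v$. The proof uses two lemmas.

\begin{lemma}\label{L:eigen}
For $z\ne0$, the number $1-1/z$ is an eigenvalue of $\hB$ if and only if $M(z)\circ G$ is singular. Moreover, $|1-1/z|<1$ if and only if $\re z>1/2$.
\end{lemma}

\begin{proof}
Note that $M(z)\circ G=N\circ G-zGW$. If $x$ is an eigenvector of $\hB$ for $1-1/z$, then $c\ne0$ and $x=zA^*Wc$ by (\ref{Eq:energy}). Applying $A$ gives $(N\circ G)c=zGWc$. Conversely, given a nonzero solution $c$ of this equation, put $x=zA^*Wc$. Then $Ax=(N\circ G)c\ne0$ and $Bx=x-x/z$. The last assertion restates $|z-1|<|z|$.
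\end{proof}

\begin{lemma}[cf.\ \cite{BBP,Kr}]\label{L:alternative}
Let $M$ be a complex square matrix. Then $M\circ G$ is nonsingular for every correlation matrix $G$ if and only if $\re(YM)>0$ for some complex diagonal $Y$.
\end{lemma}

\begin{proof}
If $\re(YM)>0$, then $\re(Y(M\circ G))=\re(YM)\circ G>0$ by (\ref{Eq:Schur}), so $M\circ G$ is nonsingular.

For the converse, consider the compact convex set
\[
\{(M\circ Z)\one:\ Z\ge0,\ \operatorname{tr}Z=1\}.
\]
Suppose that $(M\circ Z)\one=0$ for such a $Z$. Put $c_u=\sqrt{Z_{uu}}$. Let $G_{uv}=Z_{uv}/(c_uc_v)$ when $c_uc_v\ne0$, and $G_{uv}=\delta_{uv}$ otherwise. Then $G$ is a correlation matrix, $c\neq0$ and $(M\circ G)c=0$, contrary to the hypothesis. So the set can be strictly separated from $0$: there is a vector $y$ with $\re\sum_{u,v}y_uM_{uv}Z_{uv}>0$ for all such $Z$. Taking $Z_{uv}=\bar\xi_u\xi_v$ for unit vectors $\xi$ shows that $Y=\diag(y_u)$ works.
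\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:all}]
Assume (i)--(iii), and let $p_G(z)=\det(M(z)\circ G)$. By (iii) and Lemma \ref{L:alternative}, no $p_G$ vanishes on the line $\re z=1/2$. On the convex set of positive definite correlation matrices, $p_G$ has degree exactly $m$, so its zeros vary continuously. For $G=I$ they are the numbers $1/(w_v\omega_v)$, which exceed $1/2$. Hence all zeros lie in $\re z>1/2$ when $G>0$.

A singular $G$ is the limit of $(1-\epsilon)G+\epsilon I$, and $p_G(0)\ne0$. By Hurwitz's theorem, $p_G$ has no zero in $\re z<1/2$ in this case either. Lemma \ref{L:eigen} now shows that every eigenvalue $\lambda\ne1$ of $\hB$ satisfies $|\lambda|<1$.

Suppose that $\hB x=x$. By (ii), $K+s\vec w\vec w^{\,T}>0$ for large $s$. By (\ref{Eq:energy}), $A^*Wc=0$ and
\[
c^*\bigl((K+s\vec w\vec w^{\,T})\circ G\bigr)c=\|x\|^2-\|Bx\|^2+s\|A^*Wc\|^2=0.
\]
Then (\ref{Eq:Schur}) gives $c=0$, and so $x=0$. This proves that $\rho(\hB)<1$.

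Now assume convergence for every system. Orthonormal rows give the eigenvalues $1-w_v\omega_v$, whence (i). By the two lemmas, a diagonal $Y$ with $\re(YM(z))>0$ exists for every nonzero $z$ with $\re z\le1/2$. This includes (iii).

For $z=-n$, $n=1,2,\dots$, the matrix $M(z)$ is real. Averaging $Y$ with its conjugate and rescaling, we may take $Y=\diag(y_n)$ with $y_n$ a real unit vector. For real $\xi\ne0$ we then have
\begin{equation}\label{Eq:limit}
\xi^T\diag(y_n)N\xi+n\,(y_n^T\xi)(\vec w^{\,T}\xi)>0.
\end{equation}
Pass to a subsequence with $y_n\to y$. Dividing (\ref{Eq:limit}) by $n$ gives $(y^T\xi)(\vec w^{\,T}\xi)\ge0$ for all $\xi$, so $y$ is a positive multiple of $\vec w$. For $\xi\perp\vec w$ the second term in (\ref{Eq:limit}) vanishes, and in the limit $\xi^TK\xi=2\xi^TWN\xi\ge0$.
\end{proof}

On the line $\re z=1/2$ we have $\re(WM(z))=K/2$. So $K>0$ is the case in which $Y=W$ serves for every $z$ in (iii). This case has a closed form. Starting at the leaves, where $\sigma_\ell=0$, define
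\begin{equation}\label{Eq:rec}
\sigma_v=\sum_{u\in\mathcal C(v)}w(u,v)\gamma_u,\qquad
\gamma_v=\frac{4(\omega_v+\sigma_v-\omega_v\sigma_v)}{4-\omega_v\sigma_v},
\end{equation}
continuing as long as $\omega_v\sigma_v<4$.

\begin{theorem}\label{Th:explicit}
\begin{enumerate}
\item[(a)] We have $K>0$ if and only if $\omega_v\sigma_v<4$ at every node and $\gamma_r<2$. In that case (\ref{Eq:rate}) and Theorem \ref{Th:ic} apply to every system.
\item[(b)] If $K$ has a negative eigenvalue, then $\|B\|>1$ for some real nonsingular $A$.
\item[(c)] If $K$ has a negative eigenvalue and $\omega_r\le2$, then there is a real nonsingular $A$ for which $\rho(B)>1$ once $\omega_r$ is replaced by any number sufficiently close to $2$.
\end{enumerate}
\end{theorem}

Thus, apart from the case of a singular $K\ge0$, the test (\ref{Eq:rec}) decides whether the iteration is a contraction for all systems. Applied with $\omega_r=1$, it also decides whether the other parameters give convergence for all systems and all $\omega_r\in(0,2)$.

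\begin{proof}
(a) For real $\xi$, define forms in the variables $\xi_u$, $u\preceq v$, by
\begin{gather*}
g_v=\sum_{u\in\mathcal C(v)}w(u,v)f_u,\qquad f_v=\xi_v+g_v,\\
q_v=\frac{\xi_v^2}{\omega_v}+\xi_vg_v+\sum_{u\in\mathcal C(v)}w(u,v)q_u.
\end{gather*}
Then $f_r=\vec w^{\,T}\xi$, $q_r=\xi^TWN\xi$ and $\xi^TK\xi=2q_r-f_r^2$. It suffices to show that $q_v$ is positive definite exactly when $\omega_u\sigma_u<4$ for all $u\preceq v$, and that then $\max f_v^2/q_v=\gamma_v$.

This is clear at a leaf. At another node, definiteness of $q_v$ requires that of each $q_u$ with $u\in\mathcal C(v)$, so assume the latter. The children involve disjoint variables. By induction and the Cauchy--Schwarz inequality, the minimum of $\sum w(u,v)q_u$ subject to $g_v=g$ is $g^2/\sigma_v$. The question therefore reduces to the form in $(\xi_v,g)$ with matrix
\[
Q=\begin{pmatrix}1/\omega_v&1/2\\1/2&1/\sigma_v\end{pmatrix}.
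\]
We have $Q>0$ exactly when $\omega_v\sigma_v<4$, and then $\max f_v^2/q_v=\one^TQ^{-1}\one=\gamma_v$. Finally, $K>0$ implies $K\circ G>0$ by (\ref{Eq:Schur}).

(b) Let $G=(1-\epsilon)\one\one^T+\epsilon I$ and $A=G^{1/2}$. For small $\epsilon>0$ the matrix $K\circ G$ has a negative eigenvalue, and (\ref{Eq:energy}) gives $\|B\|>1$.

(c) By (\ref{Eq:entries}), $K$ is the direct sum of the number $2/\omega_r-1\ge0$ and a matrix that does not involve $\omega_r$. So (b) applies with $\omega_r=2$. For the resulting system write $B=C(I-2a_ra_r^T)$, where the real matrix $C$ depends on neither $a_r$ nor $\omega_r$. Since the second factor is orthogonal, $\|C\|>1$.

Choose real unit vectors $x,y$ with $Cy=\|C\|x$. Replace $a_r$ by a real unit vector whose reflection sends $x$ to $y$; this is possible even if $x=y$, since $m\ge2$. Now $Bx=\|C\|x$. The inequality $\rho(B)>1$ survives a small change of $a_r$ that makes $A$ nonsingular, and then all small changes of $\omega_r$.
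\end{proof}

\subsection{A Common Relaxation Parameter}\label{ssec:common}

Now let $\omega_v=\omega$ for all $v$, as in \cite{HKW}, and write $B(\omega)$ for (\ref{Eq:B}). Define
\begin{align*}
\Omega&=\sup\{X:\ \rho(\hB(\omega))<1\text{ for }0<\omega<X\},\\
\Omega_c&=\sup\{X:\ \|\hB(\omega)\|<1\text{ for }0<\omega<X\}.
\end{align*}
Then $2\le\Omega_c\le\Omega$. For independent rows, Theorem \ref{Th:contraction} gives $\Omega_c=2$, because $K_{rr}=2/\omega-1$. Convergence nevertheless persists beyond $2$ for almost all such systems when the root branches.

\begin{theorem}\label{Th:beyond}
Suppose that the rows are independent and the root has at least two children. Put
\[
\alpha=\lambda_{\min}(G),\qquad\bar w=\max_{v\ne r}w_v<1,\qquad\nu^2=\sum_{v\ne r}w_v|G_{vr}|^2.
\]
Then the algorithm converges whenever
\[
1-\frac2\omega<\frac{\alpha(1-\bar w)\,\nu^2}{\nu^2+9h^2}.
\]
Moreover, $\Omega=2$ if and only if $a_r$ is orthogonal to all the other rows.
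\end{theorem}

\begin{proof}
If $\nu=0$, the condition reads $\omega<2$, and $B(\omega)a_r=(1-\omega)a_r$ shows that $\Omega=2$. So let $\nu>0$ and $\epsilon=1-2/\omega\ge0$. Suppose that $\hB x=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. By (\ref{Eq:energy}), $c\ne0$ and $(1-\lambda)(N\circ G)c=GWc$. Let a prime denote deletion of the root index, and put $g=(G_{vr})_{v\ne r}$. The rows other than $r$ read
\begin{equation}\label{Eq:rows}
\lambda c_rg=(1-\lambda)(N'\circ G')c'-G'W'c'.
\end{equation}

We use the norm $\|c'\|_w^2=\sum_{v\ne r}w_v|c_v|^2$. The matrix $N'\circ G'$ is the sum of $\omega^{-1}I$ and $h-2$ further matrices, the $j$th of which holds the entries $G_{uv}$ with $u\prec v$ at distance $j$. Each of these has norm at most $1$, since the nodes at distance $j$ below $v$ have total weight at most $w_v$. The norm of $G'W'$ is the largest eigenvalue of $(W')^{1/2}G'(W')^{1/2}$, whose trace is at most $h-1$. As $|1-\lambda|\le2|\lambda|$, Equation (\ref{Eq:rows}) yields
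\[
\nu|c_r|\le3h\|c'\|_w.
\]
In particular $c'\ne0$. By (\ref{Eq:cov}), $K=\Sigma-\epsilon W$, and $\Sigma_{vv}=w_v(1-w_v)$. Equations (\ref{Eq:Schur}) and (\ref{Eq:energy}) now give
\[
0\ge c^*(K\circ G)c\ge\Bigl(\alpha(1-\bar w)-\epsilon\bigl(1+9h^2/\nu^2\bigr)\Bigr)\|c'\|_w^2.
\]
This contradicts the stated condition on $\omega$. That condition holds on an interval extending beyond $2$, so $\Omega>2$.
\end{proof}

\begin{theorem}\label{Th:Omega}
For every weighted tree with $h$ levels and every system,
\[
\Omega_c\le\csc^2\frac{\pi}{4h},\qquad\Omega<4h^2.
\]
Conversely, for each $h\ge2$ and each $X<\csc^2(\pi/4h)$ there are a tree with $h$ levels and equal edge weights, and a real system of full column rank, for which $\Omega\ge\Omega_c\ge X$. Hence, over trees with $h$ levels,
\[
\frac{16}{\pi^2}h^2<\csc^2\frac\pi{4h}=\sup\Omega_c\le\sup\Omega\le4h^2.
\]
\end{theorem}

We use two classical results. The Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{BE} states that a real trigonometric polynomial $g$ of degree at most $h$ with $|g|\le1$ satisfies $(g')^2+h^2g^2\le h^2$. Consequently $\arccos g$ is Lipschitz with constant $h$. Vesentini's theorem \cite{Ve} states that $\log\rho(\Phi(z))$ is subharmonic whenever $\Phi$ is a holomorphic matrix function.

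\begin{proof}
By (\ref{Eq:B}), $B(\omega)$ is a matrix polynomial of degree at most $h$, with $B(0)=I$ and $B(1)a_r=0$.

\emph{The bound on $\Omega_c$.} Let $1<X<\Omega_c$ and put
\[
g(\phi)=\re\bigl(a_r^*B(X\sin^2(\phi/2))a_r\bigr).
\]
This is a trigonometric polynomial of degree at most $h$, with $|g|\le1$ and $g(0)=1$. It vanishes at $\phi_0=2\arcsin X^{-1/2}$. Hence $h\phi_0\ge\pi/2$, which says that $X\le\csc^2(\pi/4h)$.

\emph{The bound on $\Omega$.} Let $0<X<\Omega$, so that $\rho(B(\omega))\le1$ on $[0,X]$. The function
\[
\zeta\mapsto\zeta^hB\bigl(X(2-\zeta-\zeta^{-1})/4\bigr)
\]
is a matrix polynomial with spectral radius at most $1$ on the unit circle. By the maximum principle for subharmonic functions, the same bound holds in the disk. Setting $\zeta=e^{\pm2i\psi}$, we obtain
\[
\rho(B(X\sin^2\psi))\le e^{2h|\im\psi|}\qquad(\psi\in\mathbb C).
\]

Next, $\Phi(\omega)=(I-B(\omega))/\omega$ is a matrix polynomial with $\Phi(0)=\sum_vw_va_va_v^*\ge a_ra_r^*$. Thus $\log\rho(\Phi(X\sin^2\psi))$ is subharmonic in $\psi$, is nonnegative at $0$, and is at most
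\[
\log(1+e^{2h|\im\psi|})-\log X-2\log|\sin\psi|.
\]
Average over the circle $|\psi|=2/h$. The mean of $\log|\sin\psi|$ there is $\log(2/h)$, because $(\sin\psi)/\psi$ has no zeros in $|\psi|<\pi$. Using $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$, we find
\begin{align*}
\log\frac{4X}{h^2}&\le\frac2\pi\int_0^{\pi/2}\log(1+e^{4\sin\vartheta})\,d\vartheta\\
&\le\frac8\pi+\frac2\pi\int_0^\infty\log(1+e^{-8\vartheta/\pi})\,d\vartheta=\frac8\pi+\frac{\pi^2}{48}<2.76.
\end{align*}
Since $2.76<\log16$, it follows that $\Omega<4h^2$.

\emph{The construction.} We may assume that $X>1$. Let $T_h$ be the Chebyshev polynomial, with zeros $t_j=\cos\frac{(2j-1)\pi}{2h}$. For $y>1$ put
\[
p(\omega)=\frac{T_h(y-(y-t_1)\omega)}{T_h(y)}=\prod_{j=1}^h(1-\beta_j\omega),\qquad\beta_j=\frac{y-t_1}{y-t_j}.
\]
Then $\beta_1=1$ and $0<\beta_j\le1$. Also $|p(\omega)|<1$ for $0<\omega<2y/(y-t_1)$. As $y\downarrow1$, this endpoint tends to $\csc^2(\pi/4h)$, so we can fix $y$ with $|p|<1$ on $(0,X]$.

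For a large integer $k>X$, replace each $\beta_j$ by $\lfloor k\beta_j\rfloor/k$. The new product $p$ still satisfies $|p|<1$ on $[1,X]$ by compactness. It does so on $(0,1]$ because $0\le p(\omega)\le1-\omega$ there.

Take the complete $k$-ary tree with levels $1,\dots,h$ and all edge weights $1/k$. Give the root a standard basis vector $e_0$. For $j\ge2$, give $e_0$ to exactly $k\beta_j$ children of each node on level $j-1$. Give every remaining node $v$ a new standard basis vector $e_v$, and work in the span of the vectors used. Then $B(\omega)$ is diagonal. Averaging (\ref{Eq:B}) one level at a time shows that its entry at $e_0$ is $p(\omega)$. Its entry at $e_v$ is $1-w_v\omega$, where $w_v\le1/k$. Hence $\|B(\omega)\|<1$ on $(0,X]$.
\end{proof}

\subsection{Extensions}

Large degrees are not essential in Theorem \ref{Th:Omega}: $\Omega_c$ is unbounded on complete binary trees with weights $1/2$. To see this, take $p$ as above with $k=2^s$, and give each node $v$ at distance $i<s$ from the root its own basis vector. For the pairs $(i,j)$ with $0\le i<s$ and $2\le j\le h$, choose distinct multiples $n_{ij}\ge2s$ of $s$. A node at distance $n_{ij}-s$ from the root has $k$ descendants at distance $n_{ij}$. Give $k\beta_j$ of them the vector of their ancestor at distance $i$. Give all remaining nodes $u$ new basis vectors. Then $B(\omega)$ is diagonal, with entries $1-w_v+w_vp(\omega)$ and $1-w_u\omega$, where $w_u\le1/k$. So again $\Omega_c\ge X$.

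We leave two questions open. One is the value of $\sup\Omega$ within the bounds of Theorem \ref{Th:Omega}. The other is which parameters on the exceptional hypersurface of Theorem \ref{Th:all} give convergence for every system.

\section{Implementation and Examples}

We give two small examples and then show that the larger range of parameters accelerates the algorithm on random systems.

\subsection{Examples}

\begin{example}
The conjecture of \cite{HKW} already fails for a nonsingular $5\times5$ system. Let the root have four children, all leaves of weight $1/4$. Give the leaves the rows $e_2,\dots,e_5$, and let $a_r=(3/5,4/5,0,0,0)^T$. Then $B(\omega)$ is the direct sum of $(1-\omega/4)I_3$ and a real $2\times2$ block with trace and determinant
\[
t=2-\tfrac54\omega+\tfrac4{25}\omega^2,\qquad\delta=(1-\omega)(1-\omega/4).
\]
The eigenvalues of this block lie in the open unit disk exactly when the three numbers
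\begin{gather*}
1-t+\delta=\tfrac9{100}\omega^2,\qquad1+t+\delta=4-\tfrac52\omega+\tfrac{41}{100}\omega^2,\\
1-\delta=\tfrac14\omega(5-\omega)
\end{gather*}
are positive. The second has negative discriminant, so $\Omega=5$.
\end{example}

\begin{example}
In the eight-node tree of \cite{HKW}, the root has children $2$ and $3$, which have two and three leaves respectively. Let the edges at the root have weight $1/2$. Take $\omega_2=5/2$, use the parameter $1/2$ at the leaves below node $3$, and use $1$ elsewhere. Then (\ref{Eq:rec}) gives
\[
\gamma_2=\tfrac83,\qquad\gamma_3=\tfrac87,\qquad\sigma_r=\tfrac{40}{21},\qquad\gamma_r=\tfrac{21}{11}<2.
\]
So $\|\hB\|<1$ for every system, although the update at the interior node $2$ has norm $3/2$.
\end{example}

\subsection{Implementation}

The test (\ref{Eq:rec}) takes one pooling stage, in which each node sends the single number $\gamma_v$ to its parent. No equation is disclosed. The weaker requirement $K\circ G>0$ depends on the rows, but by (\ref{Eq:LH}) it follows from $2\|L\|+\|DGD\|<2$. The choice $\omega_v=\theta/w_v$ makes $D$ a multiple of the identity. It then suffices to bound $\|G\|$ and the inner products of rows that lie on a common path, as we do next.

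\subsection{Random Systems}

\begin{theorem}\label{Th:random}
Take the complete binary tree with $m=2^h-1$ nodes and all edge weights $1/2$. Draw the rows independently and uniformly from the unit sphere of $\mathbb R^{2m}$. With probability tending to $1$ as $h\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For $\omega_v=\theta/w_v$ with $\theta=(3+4\sqrt{m\log m})^{-1}$, we have $\|\hB\|^2\le1-\theta/27$.
\item[(b)] For all positive parameters, $\|\hB\|\ge1-32/\sqrt{m\log m}$.
\item[(c)] If $\omega_v\le2$ except at the leaves, then $\|\hB\|\ge1-8/m$. If $\omega_v\le2$ at every node, then $\rho(\hB)\ge1-8/m$.
\end{enumerate}
\end{theorem}

The parameters in (a) therefore halve the error in $O(\sqrt{m\log m})$ iterations, and their contraction factor is of optimal order. In the range of \cite{HKW}, the asymptotic number of iterations per halving is at least of order $m$.

\begin{proof}
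Write $a_v=g_v/\|g_v\|$ with independent standard Gaussian vectors $g_v$. For $k\le n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Apply this with $t=m^{1/4}$ to the whole matrix and to each row. With probability tending to $1$, we get $\|g_v\|^2=(2+o(1))m$ uniformly in $v$, and
\[
\tfrac1{12}I\le G\le3I,
\]
since $(1\pm2^{-1/2})^2\in(1/12,3)$.

For each of the at most $mh$ pairs $u\prec v$, the variable $g_u^Ta_v$ is standard normal. The $2^{h-1}$ such variables that belong to a leaf and its parent are independent, as one sees by conditioning on the rows at the interior nodes. So with probability tending to $1$, all the variables are at most $2\sqrt{\log m}$ in modulus, and one of the leaf--parent variables exceeds $\sqrt{\log m}$. Put $\eta=2\sqrt{(\log m)/m}$. We may thus assume that $|G_{uv}|\le\eta$ whenever $u\prec v$, and that $|G_{uv}|\ge\eta/4$ for some leaf $u$ with parent $v$.

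(a) Here $\theta=1/(3+2\eta m)$, $D^2=\theta I$ and $L_{uv}=\theta G_{uv}/w_v$ for $u\prec v$. Consider the block of $L$ whose columns and rows are the nodes at distances $i$ and $j>i$ from the root. Its columns have disjoint supports, each with at most $2^{j-i}$ entries of modulus at most $\theta\eta2^i$. Hence its norm is at most $\theta\eta2^{(i+j)/2}$. Summing the squares over all blocks gives $\|L\|\le\theta\eta m\le1/2$. It follows that $\kappa\ge2-2\theta\eta m-3\theta=1$. Since $\mu\ge\theta/12$, the claim follows from (\ref{Eq:rate}).

(b) For any node $v$, choose $x\in\mathcal R(A^*)$ such that $Ax$ is the $v$th standard basis vector. Then $\|x\|\ge1$, and $c_v=\omega_v$ because $N\circ G$ is triangular. Thus $x^*Bx=\|x\|^2-w_v\omega_v$, and so
\begin{equation}\label{Eq:lower}
\|\hB\|\ge1-w_v\omega_v\quad\text{for every }v.
\end{equation}
We may assume that $\|\hB\|<1$, so $K\circ G>0$ by Theorem \ref{Th:contraction}. Take a leaf $u$ with parent $v$ such that $|G_{uv}|\ge\eta/4$. By (\ref{Eq:entries}), positivity of the corresponding $2\times2$ submatrix implies
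\[
w_u^2(1-w_v)^2|G_{uv}|^2<\frac{4w_uw_v}{\omega_u\omega_v}.
\]
Since $w_v=2^{2-h}<4/m$, and $w_v\le1/2$ for $h\ge3$, we obtain
\[
\min(w_u\omega_u,w_v\omega_v)<\frac{2w_v}{(1-w_v)|G_{uv}|}\le\frac{64}{\eta m}=\frac{32}{\sqrt{m\log m}}.
\]
Now apply (\ref{Eq:lower}).

(c) The first claim is (\ref{Eq:lower}) at the parent of a leaf. For the second, the matrix of $I-\hB$ in the basis $(a_v)$ is $W(N\circ G)^{-1}G$. Its determinant is $\det G\prod_vw_v\omega_v$, and $0<\det G\le1$. The mean distance of a node from the root is $((h-2)2^h+2)/m\ge h-2$. So the geometric mean of the numbers $w_v\omega_v$ is at most $2^{3-h}<8/m$. Some eigenvalue of $\hB$ therefore lies within $8/m$ of $1$.
\end{proof}

\end{document}
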